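# Hidden Constraints and Non-optimal Limits of the Modified Evolution Partial Differential Equation

Claude

*Autonomous unpublished manuscript*

*Abstract:* **The Modified Evolution Partial Differential Equation (MEPDE) of Zhang, He and Liao removes the infeasibility of an initial guess exponentially. We show that it need not forget that infeasibility. We consider control-affine problems with cost quadratic in the control, fixed terminal time and prescribed end states. If the dynamics has $r$ independent first integrals, then for any scalar gains the nonsingular guesses that reach a given optimum lie in a submanifold of codimension $r$. For equal feasibility gains, the initial errors leave $r$ hidden integral constraints, and the evolution converges locally to nondegenerate minimizers of the problem with these constraints added. For a class of norm-preserving systems that includes quaternion attitude dynamics, every regular feasible control is then approximated by the limits from an open set of guesses. First integrals are not necessary for such failure. For a completely controllable Martinet system, with equal feasibility gains smaller than twice the descent gain, open sets of guesses arbitrarily close to the unique optimum converge to feasible non-minimizers of arbitrarily large cost. In all these convergence results, the controllability Gramian is invertible at every finite variation time.**

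## I. Introduction

Many numerical methods for Optimal Control Problems (OCPs) accept a guess that violates the dynamics and the boundary conditions. In continuous-time methods, the violations are usually removed by first-order stable dynamics while the cost is reduced along the constraints. This construction goes back to Tanabe [1] and Yamashita [2]. Its modern convergence theory, for null space flows [3] and safe gradient flows [4], rests on constraint qualifications.

Zhang, He and Liao [5] developed such a method, the Modified Evolution Partial Differential Equation (MEPDE), for OCPs with terminal constraint. Their convergence theorem assumes controllability during the evolution and bounded multipliers, and they single out controllability as the property to watch. In their equation, the dynamics error is a function of time whose amplitude decays while its shape is preserved. This suggests a question: if controllability is never lost, can the limit still depend on the shape of an error that has disappeared?

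Several related facts are known. The Newton flow preserves the direction of its residual [6]. Invariants of the dynamics make full boundary conditions linearly dependent, and there are methods to handle such rank deficiency [7], [8]. Degenerate constraints can slow Newton-type methods by attracting them to critical multipliers [9], and other failures lead to infeasible limits [10]. Singular controls obstruct continuation and gradient methods for motion planning [11], [12], in which the dynamics holds exactly. To our knowledge, the limits produced by a vanishing dynamics error at a degenerate terminal constraint have not been identified.

We show that a first integral turns the initial error into an additional constraint (Proposition 1), and that the MEPDE locally solves the problem containing this constraint (Theorem 1). For a class of norm-preserving systems, the resulting limits are dense among the regular feasible controls (Theorem 2). A one-sided version of the mechanism acts in a completely controllable system with no redundant equation, where arbitrarily good guesses produce arbitrarily bad answers (Theorem 3). The theorem of Ref. [5] is not contradicted, since the multipliers are unbounded when the limit is not stationary. In particular, its boundedness assumption cannot be deduced from controllability, even for convergent evolutions that start next to the optimum.

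Sec. II recalls the MEPDE and gives a tracking lemma. Sec. III contains the results, and Sec. IV gives two examples.

## II. Preliminaries

### A. The MEPDE

**Problem 1**: Minimize

$$J=\int_0^T\Big(\tfrac12|u|^2+\ell(x)\Big)dt \tag{1}$$

subject to

$$\dot x=f(x,u)=f_0(x)+B(x)u,\qquad x(0)=x_0,\qquad x(T)=x_f, \tag{2}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $T$ is fixed, and $f_0,B,\ell$ are smooth.

A dot denotes $\partial/\partial t$, and a prime denotes the derivative in the variation time $\tau$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product. Unmarked integrals are over $[0,T]$.

As in Ref. [5], a *guess* is a pair $(x,u)\in C^2\times C^1$, and open sets of guesses refer to this topology. The errors of the guess are

$$a=x(0)-x_0,\qquad e=\dot x-f(x,u),\qquad b=x(T)-x_f .$$

For any pair, let $\Phi$ be the transition matrix of $f_x(x,u)$. The pair is *nonsingular* if the Gramian

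$$M=\int\Phi(T,t)BB^{\mathrm T}\Phi(T,t)^{\mathrm T}dt$$

is invertible. With descent gain $\kappa>0$ and scalar feasibility gains $k_0,k_f,k_g>0$, the MEPDE (Eqs. (9), (41) and (90) of Ref. [5]) is

$$x'(t)=-k_0\Phi(t,0)\big(x(0)-x_0\big)+\int_0^t\Phi(t,s)\big[Bu'-k_f(\dot x-f)\big]ds, \tag{3}$$

$$u'=-\kappa(u+B^{\mathrm T}\lambda),\qquad \dot\lambda=-f_x^{\mathrm T}\lambda-\ell_x,\qquad \lambda(T)=\pi, \tag{4}$$

$$x'(T)=-k_g\big(x(T)-x_f\big). \tag{5}$$

Eq. (5) is a linear equation for $\pi$ with matrix $\kappa M$. Thus the MEPDE is a smooth differential equation on the open set of nonsingular pairs in $H^1\times L^2$. A solution is *global* if it exists in this set for all $\tau\ge0$. Convergence of solutions is understood in $H^1\times L^2$. Both examples of Ref. [5] use $\kappa=k_0=k_f=k_g$.

Let $X(u;a,e)$ solve $\dot x=f(x,u)+e$, $x(0)=x_0+a$. For a given guess, set

$$X_\tau(u)=X\big(u;\exp(-k_0\tau)a,\exp(-k_f\tau)e\big),\qquad J_\tau(u)=J(X_\tau(u),u),$$

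$$\Sigma_\tau=\{u: X_\tau(u)(T)=x_f+\exp(-k_g\tau)b\}.$$

**Lemma 1**: A $C^1$ curve of nonsingular pairs starting at the guess solves the MEPDE if and only if $x=X_\tau(u)$, $u\in\Sigma_\tau$, and $u'+\kappa\nabla J_\tau(u)$ is normal to $\Sigma_\tau$.

**Proof**: Eq. (3) is equivalent to $x'(0)=-k_0(x(0)-x_0)$ together with $(\dot x-f)'=-k_f(\dot x-f)$. Hence Eqs. (3) and (5) are the first two conditions. Let $E$ be the derivative of $u\mapsto X_\tau(u)(T)$. Then $EE^*=M$ and $u+B^{\mathrm T}\lambda=\nabla J_\tau+E^*\pi$, so Eq. (4) is the third condition. ■

We may therefore describe $\Sigma_\tau$ by any convenient independent equations.

### B. A tracking lemma

Let $J(u,\theta)$ and a finite-dimensional constraint $G(u,\theta)$ be smooth, with $\theta$ in a Banach space. A point $\bar u$ with $G(\bar u,\bar\theta)=0$ is a *nondegenerate minimizer* if $G_u$ is onto and, for some $\nu$, the Lagrangian $\mathcal L=J+\nu^{\mathrm T}G$ has zero gradient and a Hessian that is coercive on $\ker G_u$. The implicit function theorem then gives a smooth family of nondegenerate minimizers $u^*(\theta)$, with multipliers $\nu^*(\theta)$, for $\theta$ near $\bar\theta$. The following stability estimate is of a standard kind.

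**Lemma 2**: Let $\kappa,k>0$ and let $\mathcal N$ be a neighborhood of such a point $\bar u$. There is $\delta>0$ with the following property. If

$$G(u_0,\theta(0))=0,\qquad \|u_0-\bar u\|+|\theta(0)-\bar\theta|\le\delta,\qquad |\theta'|\le\delta\exp(-k\tau),$$

then the system

$$u'=-\kappa(\nabla J+G_u^*\nu),\qquad G(u,\theta)=0,\qquad u(0)=u_0$$

has a solution in $\mathcal N$ for all $\tau\geq0$, along which $G_u$ is onto. Moreover, $(u,\nu,u')\to(u^*(\theta(\infty)),\nu^*(\theta(\infty)),0)$ exponentially.

**Proof**: Differentiating the constraint gives $\nu=(G_uG_u^*)^{-1}(\kappa^{-1}G_\theta\theta'-G_u\nabla J)$. This defines a differential equation that preserves $G=0$. Put $z=u-u^*(\theta)$. Near $(\bar u,\bar\theta)$,

$$|\nu-\nu^*(\theta)|\le C(\|z\|+|\theta'|),\qquad |G_u(u,\theta)z|\le C\|z\|^2,$$

where the second bound holds because $u$ and $u^*(\theta)$ both satisfy the constraint. That bound and coercivity give $\langle z,\nabla\mathcal L(u,\nu^*(\theta),\theta)\rangle\ge c\|z\|^2$ for some $c>0$. In a small enough neighborhood, it follows that

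$$\tfrac12(\|z\|^2)'\le-\tfrac12\kappa c\|z\|^2+C\|z\|\,|\theta'|.$$

For small $\delta$, the solution stays in this neighborhood and $z$ decays exponentially. The claims for $\nu$ and $u'$ follow. ■

## III. Limits of the MEPDE

### A. Problem definition

In Secs. III.A–III.D we make the following assumption.

**Assumption 1**: There is a smooth $H:\mathbb R^n\to\mathbb R^r$, $r\ge1$, such that $DH(x)f(x,u)\equiv0$, $H(x_0)=H(x_f)$, and $DH(x_f)$ has rank $r$.

Choose an $(n-r)\times n$ matrix $\Pi$ such that $z\mapsto(\Pi z,H(z))$ is a diffeomorphism near $x_f$. The *reduced problem* is Problem 1 with terminal condition $\Pi(x(T)-x_f)=0$. Near any feasible control of Problem 1, the two problems have the same feasible set, and we use the reduced problem only there. A feasible control is *regular* if the derivative of the reduced terminal condition is onto. This means that the linearized system is controllable within the level set of $H$.

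**Problem 2**: Given $e\in L^2$ and $c\in\mathbb R^r$, solve the reduced problem with the additional constraint

$$\int DH(x(t))\,e(t)\,dt=c. \tag{6}$$

We denote this problem by $\mathrm P(e,c)$. The *hidden problem* of a guess with errors $(a,e,b)$ is $\mathrm P(e,c)$ with

$$c=DH(x_f)b-DH(x_0)a. \tag{7}$$

Under Assumption 1, $M$ is singular at every feasible pair. It need not be singular at infeasible pairs. If $f$ is analytic and one nonsingular guess exists, the nonsingular guesses are open and dense, since $\det M$ is analytic along lines.

### B. The hidden constraint

**Proposition 1**: Let $\bar x$ be any feasible trajectory, for example an optimal one. For any positive scalar gains, the nonsingular guesses whose solutions are global and have $\bar x$ as a uniform accumulation point as $\tau\to\infty$ lie in a closed submanifold of codimension $r$ of the set of nonsingular guesses.

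**Proof**: Integrating $\frac{d}{dt}H(x)$ along the solution at variation time $\tau$ gives

$$H\big(x_f+\exp(-k_g\tau)b\big)-H\big(x_0+\exp(-k_0\tau)a\big)=\exp(-k_f\tau)\int DH(x)\,e\,dt. \tag{8}$$

Let $k=\min(k_0,k_f,k_g)$. For $i\in\{0,f,g\}$, put $\sigma_i=1$ if $k_i=k$ and $\sigma_i=0$ otherwise. Multiply Eq. (8) by $\exp(k\tau)$ and pass to the limit along a sequence on which $x\to\bar x$. The guess must satisfy

$$\Lambda:=\sigma_f\int DH(\bar x)\,e\,dt+\sigma_0DH(x_0)a-\sigma_gDH(x_f)b=0 .$$

It remains to show that $\Lambda$ is a submersion at every nonsingular guess $(x,u)$. Suppose that $\nu^{\mathrm T}D\Lambda=0$ with $\nu\ne0$, and put $p(t)=DH(\bar x(t))^{\mathrm T}\nu$. Conservation of $H$ gives $DH(x_0)=DH(x_f)\bar\Phi(T,0)$, with $\bar\Phi$ taken along the feasible pair. Hence $p(0)$ and $p(T)$ are nonzero.

If $\sigma_f=0$, varying the endpoints of the guess gives a contradiction. If $\sigma_f=1$, variations of $u$ and compactly supported variations of $x$ give

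$$B(x)^{\mathrm T}p=0,\qquad \dot p=-f_x(x,u)^{\mathrm T}p.$$

Thus $p(T)^{\mathrm T}Mp(T)=0$, contrary to nonsingularity. ■

From now on $k_0=k_f=k_g=k$, and we write $\varepsilon=\exp(-k\tau)$. The condition $\Lambda=0$ is then exactly Eqs. (6) and (7).

### C. Convergence to the solution of the hidden problem

**Theorem 1**: Let $\bar u$ be a nondegenerate minimizer of some $\mathrm P(\bar e,\bar c)$, and let $\mathcal N$ be an $L^2$ neighborhood of $\bar u$. There is $\delta>0$ such that every guess satisfying

$$\|u-\bar u\|+\rho+\|e/\rho-\bar e\|+\frac{|a|^2+|b|^2}{\rho}<\delta\quad\text{for some }\rho>0 \tag{9}$$

has the following properties.

i) It is nonsingular and its solution is global.

ii) The solution converges exponentially to a pair $(x^*,u^*)$, where $u^*\in\mathcal N$ is a nondegenerate minimizer of the hidden problem of the guess.

iii) The optimality residual $\|u+B^{\mathrm T}\lambda\|$ tends to zero exponentially. If $u^*$ is not stationary for the reduced problem, then $|\pi|$ grows like $\exp(k\tau)$.

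The guesses satisfying (9) form a nonempty open set.

**Proof**: Introduce the parameter $\theta=(\alpha,\beta,s,d,\gamma)\in\mathbb R^n\times\mathbb R^n\times\mathbb R\times L^2\times\mathbb R^r$. With $X=X(u;\alpha,sd)$, define $J(u,\theta)=J(X,u)$ and

$$G(u,\theta)=\Big(\Pi\big(X(T)-x_f-\beta\big),\ \int DH(X)\,d\,dt-\gamma\Big).$$

At $\bar\theta=(0,0,0,\bar e,\bar c)$ this is $\mathrm P(\bar e,\bar c)$. For the given guess, take $\theta(\tau)=(\varepsilon a,\varepsilon b,\varepsilon\rho,e/\rho,\gamma(\varepsilon))$, where

$$\gamma(\varepsilon)=\frac{H(x_f+\varepsilon b)-H(x_0+\varepsilon a)}{\varepsilon\rho}=\frac1\rho\int_0^1\big[DH(x_f+\varsigma\varepsilon b)b-DH(x_0+\varsigma\varepsilon a)a\big]d\varsigma .$$

Then $|d\gamma/d\varepsilon|\le C(|a|^2+|b|^2)/\rho$, and $\gamma(0)=c/\rho$ with $c$ from Eq. (7). Eq. (8) at $\tau=0$ gives $\gamma(1)=\int DH(x)\,e/\rho\,dt=\bar c+O(\delta)$. Therefore $|\theta(0)-\bar\theta|\le C\delta$ and $|\theta'|\le C\delta\varepsilon$.

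Integrating $\frac d{dt}H(X_\tau(u))$ for an arbitrary control gives $G(u,\theta(\tau))=\Psi_\tau\big(X_\tau(u)(T)\big)$, where

$$\Psi_\tau(z)=\Big(\Pi(z-x_f-\varepsilon b),\ \frac{H(z)-H(x_f+\varepsilon b)}{\varepsilon\rho}\Big).$$

On a neighborhood of $x_f$ that is independent of $\tau$ and $\rho$, the map $\Psi_\tau$ is a diffeomorphism vanishing only at $x_f+\varepsilon b$. After shrinking $\mathcal N$ and $\delta$, the equation $G=0$ thus defines $\Sigma_\tau$ in $\mathcal N$, and $G_u$ is onto exactly when $M$ is invertible.

By Lemma 1, the solution supplied by Lemma 2 solves the MEPDE. This gives i), ii) and the first part of iii). Also $\pi=D\Psi_\tau^{\mathrm T}\nu$. If $u^*$ is not stationary, the last block of $\nu$ has a nonzero limit, and the factor $1/(\varepsilon\rho)$ gives the stated growth.

Finally, the pair $(X(\bar u;0,\rho\bar e),\bar u)$ has $a=0$ and $b=O(\rho)$, so it satisfies (9) for small $\rho$. Condition (9) is open in $H^1\times L^2$, where guesses are dense. ■

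### D. The possible limits for norm-preserving systems

Along a feasible pair, let $\xi_v$ be the state variation produced by the control variation $v$, with $\xi_v(0)=0$.

**Assumption 2**: $r=1$ and $H(x)=\frac12|Sx|^2$ for a constant matrix $S$. Two trajectories from $x_0$ with the same output $Sx$ have the same control, and $v\mapsto S\xi_v$ is injective along every feasible pair.

This holds for systems on a sphere ($S=I$) whenever $B$ has full column rank on the sphere. It also holds for attitude dynamics (Example 2).

**Theorem 2**: Let Assumptions 1 and 2 hold, with equal feasibility gains.

i) For every $L^2$ neighborhood $\mathcal N$ of any regular feasible control $\bar u$, there is a nonempty open set of guesses whose solutions are global and converge exponentially to feasible pairs with control in $\mathcal N$.

ii) If $\hat u$ is a nondegenerate minimizer of the reduced problem, there is $d_0>0$ such that every neighborhood of $(\hat x,\hat u)$ contains a nonempty open set of guesses whose solutions are global and converge exponentially to feasible pairs with $\|x^*-\hat x\|\ge d_0$.

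**Proof**: i) The dynamics is affine in $u$, and $v\mapsto\xi_v$ is compact from $L^2$ to $C^0$. Hence each Lagrangian Hessian below is the identity plus a compact operator. Such a form cannot vanish on an infinite-dimensional subspace. So $J$ is nowhere locally constant on the manifold of regular feasible controls, and we may assume that $\bar u$ is not stationary.

We use a proximal penalization. Minimize

$$F_N=J+\tfrac N2\|S(x-\bar x)\|^2$$

over feasible pairs with $\|x-\bar x\|_\infty\le1$. A minimizer $(x_N,u_N)$ exists by weak compactness of the controls and uniform compactness of the states.

Since $F_N(u_N)\le J(\bar u)$, the controls $u_N$ are bounded and $S(x_N-\bar x)\to0$ as $N\to\infty$. By Assumption 2, $u_N\rightharpoonup\bar u$ and $x_N\to\bar x$ uniformly. The inequality $J(u_N)\le J(\bar u)$ then gives $\limsup\|u_N\|\le\|\bar u\|$, so the convergence is strong. Fix $N$ so large that $u_N$ is regular, nonstationary and interior to $\mathcal N$, and $\|x_N-\bar x\|_\infty<1$.

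Put $F=F_N+\frac12\|S(x-x_N)\|^2$. It is stationary at $u_N$ on the feasible manifold. On the tangent space, its Lagrangian Hessian is a nonnegative form plus $\|S\xi_v\|^2$. This Hessian is positive definite, and hence coercive by its identity-plus-compact structure.

Since $|Sx(t)|=|Sx_0|$ on every trajectory from $x_0$,

$$F=J+\int DH(x)\,\bar e\,dt+\text{const},\qquad \bar e=-(N\bar x+x_N).$$

Let $\bar c=\int DH(x_N)\bar e\,dt$. Then $u_N$ satisfies the first- and second-order conditions for $\mathrm P(\bar e,\bar c)$, with multiplier $1$ for Eq. (6). On the tangent space, the derivative of that constraint equals $-DJ(u_N)\ne0$, so the constraints are independent. Theorem 1 applies at $u_N$.

ii) By Assumption 2, there is a smooth $\bar e$ such that $v\mapsto\langle S\xi_v,S\bar e\rangle$ is nonzero on the tangent space at $\hat u$. Then $\hat u$ is a nondegenerate minimizer of $\mathrm P(\bar e,\hat c)$, where $\hat c=\int DH(\hat x)\bar e\,dt$, with multiplier zero for Eq. (6). Let $\delta$ be given by Theorem 1.

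The rank of $S$ is at least two, because otherwise $Sx$ would be constant along all trajectories. Thus $S$ does not vanish on $\ker DH(x_f)$. By regularity, there is a smooth $v$ with $|S\xi_v(T)|^2=2$. Fix $s>0$ with $s^2|\xi_v(T)|^2<\delta$, and consider

$$u=\hat u+s\sqrt\rho\,v,\qquad x=X(u;0,\rho\bar e).$$

The normal extremal $(\hat x,\hat u)$ is smooth, so these guesses tend to it in $C^2\times C^1$ as $\rho\to0$. They have $a=0$ and $b=s\sqrt\rho\,\xi_v(T)+O(\rho)$, and so they satisfy (9) for small $\rho$. By Eqs. (7) and (8),

$$\frac c\rho=\int DH(x)\,\bar e\,dt-\frac{|Sb|^2}{2\rho}\longrightarrow\hat c-s^2 .$$

For each small $\rho$, condition (9) and the inequality $|c-\int DH(\hat x)e\,dt|>\rho s^2/2$ therefore hold on a neighborhood of this guess. The corresponding limits satisfy Eq. (6), so

$$|\langle S(x^*-\hat x),Se/\rho\rangle|>s^2/2.$$

Since $\|e/\rho\|\le\|\bar e\|+\delta$, this bounds $\|x^*-\hat x\|$ from below independently of $\rho$. ■

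### E. A completely controllable system

When $H$ is known, the difficulty is avoided by applying the MEPDE to the reduced problem. We now drop Assumption 1 and show that the failure can occur when no terminal equation follows from the others.

**Problem 3**: With $T=1$ and $u=(v,w)$, minimize $J=\frac12\int(v^2+w^2)dt$ subject to

$$\dot x_1=v,\qquad \dot x_2=w,\qquad \dot x_3=(x_1+x_2^2)v,\qquad x(0)=0,\qquad x(1)=(1,0,\tfrac12).$$

This is the flat Martinet system in sheared coordinates. Its two control fields satisfy $[Y_2,[Y_2,Y_1]]=2\partial_{x_3}$, so it is completely controllable by the Chow–Rashevskii theorem.

Since $\int v\,dt=1$, the unique optimum is $\hat u=(1,0)$, with $\hat x=(t,0,t^2/2)$. Every control $(v,0)$ with $\int v\,dt=1$ is feasible. If $v\not\equiv1$, it is not a local minimizer, since the cost decreases along the segment to $\hat u$.

The function $H=x_3-x_1^2/2$ is not conserved, but $\dot H=x_2^2v\ge0$ when $v\geq0$. This sign is the classical source of the rigidity of abnormal curves [13], [14]. We show that it also lets the hidden constraint survive perturbations of the guess.

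**Theorem 3**: Consider Problem 3 with $k_0=k_f=k_g=k<2\kappa$. Let $\bar v\in C^2$ be positive, with $\int\bar v\,dt=1$ and $\bar v\not\equiv1$, and let $\delta_0>0$. Every neighborhood of $(\hat x,\hat u)$ in $C^2\times C^1$ contains a nonempty open set of nonsingular guesses whose solutions are global and converge exponentially to feasible pairs with control $(v^*,0)$, where $\|v^*-\bar v\|_\infty<\delta_0$. In particular, every neighborhood of the optimum produces limits of arbitrarily large cost.

**Proof**: Rescale $\tau$ so that $\kappa=1$ and $k<2$. Let $P$ subtract the mean of a function, and write $y=x_2$.

*Step 1: Reduced equations.* The first two equations of $\Sigma_\tau$ have the form

$$\int v\,dt=1+\varepsilon\alpha,\qquad \int w\,dt=\varepsilon\beta, \tag{10}$$

with $\alpha,\beta$ fixed by the guess. Under these conditions,

$$y=\varepsilon\zeta+\eta,\qquad \eta(t)=\int_0^tPw\,ds,\qquad \zeta(t)=a_2+\beta t+\int_0^te_2\,ds.$$

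Let $\varphi$ be the primitive of $e_1$ with mean zero. Along $X_\tau(u)$ we have $\dot H=y^2v+\varepsilon(e_3-x_1e_1)$. After integration by parts and division by $\varepsilon$, the third equation of $\Sigma_\tau$ becomes

$$\langle\varphi,v\rangle+\frac1\varepsilon\int y^2v\,dt=c_0+c_1\varepsilon, \tag{11}$$

where

$$c_0=b_3-a_3-\int e_3\,dt-b_1+\varphi(1),\qquad c_1=\tfrac12\big[(a_1-\varphi(0))^2-(b_1-\varphi(1))^2\big].$$

Define $h=P(y^2)/\varepsilon$ and $p=(2/\varepsilon)P\big(\int_t^1yv\,ds\big)$. Modulo constants, the gradient of Eq. (11) is $(\varphi+h,p)$. Hence the pair is nonsingular whenever $\varphi+h\neq0$. Lemma 1 gives

$$(Pv)'=-Pv-\mu(\varphi+h),\qquad (Pw)'=-Pw-\mu p. \tag{12}$$

Differentiating Eq. (11), and then using it to replace $\langle\varphi,v\rangle$, gives

$$\mu\big(\|\varphi+h\|^2+\|p\|^2\big)=-c_0-(1-k)c_1\varepsilon+R, \tag{13}$$

where

$$R=\frac{1+k}{\varepsilon}\int y^2v\,dt-k\alpha\int y^2dt-2k\int y\zeta v\,dt-\langle h,v\rangle-\langle p,Pw\rangle .$$

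These equations are also well posed for $(v,w)\in C^0\times L^2$. Put $Y=\|Pw\|+\varepsilon\|\zeta\|_\infty$, so that $\|y\|_\infty\le Y$. While $v$ is bounded,

$$\|h\|_\infty+|R|\le CY^2/\varepsilon. \tag{14}$$

*Step 2: A reference guess.* For $\alpha_0>0$, set

$$\varphi_0=\frac{\alpha_0^2(1-\bar v)}{2\|1-\bar v\|^2},\qquad u=(1+\alpha_0,0),\qquad x=\big((1+\alpha_0)t-\alpha_0+\varphi_0,\ 0,\ t^2/2\big).$$

This guess tends to $(\hat x,\hat u)$ as $\alpha_0\to0$. Fix $\alpha_0$ so that it is interior to the prescribed neighborhood. For this guess, $\alpha=\alpha_0$, $\varphi=\varphi_0$, $\zeta=0$ and $c_1=-c_0=\alpha_0^2/2$. Consequently, for $0\le\varepsilon\le1$,

$$-c_0-(1-k)c_1\varepsilon=\tfrac12\alpha_0^2(1-\varepsilon+k\varepsilon)\ge\tfrac12\alpha_0^2\min(1,k), \tag{15}$$

$$v^0:=1+\varepsilon\alpha_0+\frac{(c_0+c_1\varepsilon)\varphi_0}{\|\varphi_0\|^2}=\varepsilon(1+\alpha_0)+(1-\varepsilon)\bar v\ge\min\bar v>0.$$

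*Step 3: The sign of the multiplier.* Take any guess within $\delta$ of the reference guess. All constants below are independent of $\tau$ and of small $\delta$. Since $k<2$, we can choose $\vartheta\in(\frac12,\frac34]$ with $k\vartheta<1$. Consider the maximal interval on which the solution exists and

$$Y<\sqrt\delta\,\varepsilon^\vartheta,\qquad \|v-v^0\|_\infty<\tfrac12\min\bar v. \tag{16}$$

Both inequalities hold initially for small $\delta$. On this interval $0<v\le C$, and (14) gives $\|h\|_\infty+|R|\le C\delta\varepsilon^{2\vartheta-1}$. For small $\delta$, the norm $\|\varphi+h\|$ is thus bounded away from zero. Eqs. (13) and (15) then give

$$0<\mu\le C. \tag{17}$$

*Step 4: Decay of the transverse motion.* The term $\mu p$ contains the large factor $1/\varepsilon$. By (17), it is dissipative apart from a boundary contribution. To isolate that contribution, define

$$\chi=1-\exp\big(-t(1-t)/\sqrt\varepsilon\big),\qquad \psi=\eta+\varepsilon\zeta\chi,\qquad g=\partial_t(\varepsilon\zeta\chi).$$

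Then $\psi(0)=\psi(1)=0$ and $\dot\psi=Pw+g$. The function $1-\chi$ decays on the scale $\sqrt\varepsilon$ from each endpoint, and $\|\zeta\|_{C^1}\le C\delta$. Direct differentiation therefore gives

$$\|1-\chi\|^2\le C\varepsilon^{1/2},\qquad \|g\|+\|g'\|\le C\delta\varepsilon^{3/4}.$$

Since $\langle p,\dot\psi\rangle=(2/\varepsilon)\int vy\psi\,dt$, Eq. (12) yields

$$\tfrac12(\|\dot\psi\|^2)'=-\|\dot\psi\|^2+\langle g+g',\dot\psi\rangle-\frac{2\mu}\varepsilon\int vy\psi\,dt.$$

Pointwise,

$$y\psi\ge-\tfrac14(y-\psi)^2=-\tfrac14\varepsilon^2\zeta^2(1-\chi)^2.$$

Because $\mu$ and $v$ are positive and bounded, the last term of the energy identity is at most $C\delta^2\varepsilon^{3/2}$. By Young's inequality,

$$(\|\dot\psi\|^2)'\le-(1+k\vartheta)\|\dot\psi\|^2+C\delta^2\varepsilon^{2\vartheta}.$$

Initially $\|\dot\psi\|\le C\delta$, and $1+k\vartheta>2k\vartheta$. Hence $\|\dot\psi\|\le C\delta\varepsilon^\vartheta$, and so

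$$Y\le C\delta\varepsilon^\vartheta. \tag{18}$$

*Step 5: Conclusion.* Let $Q$ be the orthogonal projection onto $\{1,\varphi\}^\perp$, which is also bounded on $C^0$. Eq. (12) gives $(Qv)'=-Qv-\mu Qh$. Initially $\|Qv\|_\infty\le C\delta$, and $k(2\vartheta-1)<1$. Therefore $\|Qv\|_\infty\le C\delta\varepsilon^{2\vartheta-1}$.

The other two components of $v$ are fixed by Eqs. (10) and (11). Uniformly in $t$,

$$v=1+\varepsilon\alpha+\frac{(c_0+c_1\varepsilon)\varphi}{\|\varphi\|^2}+O(\delta\varepsilon^{2\vartheta-1})=v^0+O(\delta). \tag{19}$$

For small $\delta$, the estimates (18) and (19) improve both bounds in (16). On bounded $\tau$-intervals, the right side of Eq. (12) is bounded and $\varphi+h$ stays away from zero. The solution is therefore global.

By (10), (18) and (19), the control converges exponentially to $(v^*,0)$, where

$$v^*=1+c_0\varphi/\|\varphi\|^2=\bar v+O(\delta).$$

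Taking $\delta$ small proves the first claim. The second follows because $\|\bar v\|$ can be arbitrarily large. ■

## IV. Illustrative Examples

The first example can be solved in closed form.

**Example 1**: The first example of Ref. [5] minimizes $\frac12\int_0^2u^2dt$ for

$$\dot x_1=x_2,\qquad \dot x_2=u,\qquad (x_1,x_2)(0)=(1,1),\qquad (x_1,x_2)(2)=(0,0).$$

Its solution is $\hat u=3t-3.5$, with $J=3.25$. Add the kinetic energy as a third state:

$$\dot x_3=x_2u,\qquad x_3(0)=\tfrac12,\qquad x_3(2)=0.$$

This changes neither the feasible controls nor their costs, and $H=x_3-x_2^2/2$ is a first integral.

Take the guess $x\equiv(\frac12,\frac12,\frac12)$, $u=t$. Then $e=(-\frac12,-t,-\frac t2)$ and $c=0$, so the hidden constraint is $\int_0^2tx_2\,dt=1$. The hidden problem has the unique solution

$$u^*=-26.25t^2+55.5t-21,\qquad J=64.5 .$$

Here $\Sigma_\tau$ prescribes $\int u\,dt$, $\int tu\,dt$ and $\int t^2u\,dt$ as affine functions of $\varepsilon$. Its normal space consists of the polynomials of degree at most two. By Lemma 1, for every $\kappa,k>0$, the MEPDE has the global solution

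$$u(t,\tau)=\varepsilon t+(1-\varepsilon)u^*(t).$$

All feasibility errors and the optimality residual decay like $\exp(-k\tau)$. The limiting cost is nevertheless almost twenty times the minimum.

**Example 2**: Consider a rigid body with unit attitude quaternion $q$, angular velocity $\omega$, positive-definite inertia matrix $\mathbb I$ and torque $u\in\mathbb R^3$:

$$\dot q=\tfrac12\,q\circ\omega,\qquad \mathbb I\dot\omega=(\mathbb I\omega)\times\omega+u.$$

Prescribe all seven state components at both ends, and take $H=\frac12|q|^2$. The formulas

$$\omega=2q^{-1}\circ\dot q,\qquad u=\mathbb I\dot\omega-(\mathbb I\omega)\times\omega$$

and their linearizations verify Assumption 2. They also realize every $H^2$ curve of unit quaternions as a trajectory. Varying such a curve near $t=T$ shows that every feasible control is regular.

By Theorem 2, every feasible maneuver, however wasteful, is approximated by the limits of the MEPDE from an open set of guesses. By Proposition 1, only a nowhere dense set of nonsingular guesses can lead to a given optimal maneuver.

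## V. Conclusion

The MEPDE can retain information about an infeasibility after removing it. With first integrals and equal feasibility gains, this information is the integral constraint (6), and Theorem 1 identifies the problem that is actually solved. Small residuals and an invertible Gramian therefore do not certify optimality, and the multipliers must also be monitored. Deleting redundant terminal equations removes this cause of failure, but the Martinet problem shows that the mechanism also acts without redundancy.

The results concern the exact evolution with fixed terminal time and scalar gains. Theorem 1 is local, and Theorem 3 treats one controllable system with $k<2\kappa$. Its extension to general rigid abnormal curves is left open.

## References

[1] K. Tanabe, "A geometric method in nonlinear programming," *J. Optim. Theory Appl.*, vol. 30, 1980.

[2] H. Yamashita, "A differential equation approach to nonlinear programming," *Math. Program.*, vol. 18, 1980.

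[3] F. Feppon, G. Allaire, and C. Dapogny, "Null space gradient flows for constrained optimization with applications to shape optimization," *ESAIM Control Optim. Calc. Var.*, vol. 26, 2020.

[4] A. Allibhoy and J. Cortés, "Control-barrier-function-based design of gradient flows for constrained nonlinear programming," *IEEE Trans. Autom. Control*, vol. 69, 2024; arXiv:2204.01930.

[5] S. Zhang, K.-F. He, and F. Liao, "Computation of optimal control problems with terminal constraint via modified evolution partial differential equation," arXiv:1801.10486, 2018.

[6] F. H. Branin, "Widely convergent method for finding multiple solutions of simultaneous nonlinear equations," *IBM J. Res. Dev.*, vol. 16, 1972.

[7] S. Gros and M. Zanon, "Numerical optimal control with periodicity constraints in the presence of invariants," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[8] M. Parilli, S. Martinez, and C. Mastalli, "Endpoint-explicit differential dynamic programming via exact resolution," arXiv:2503.03897, 2025.

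[9] A. F. Izmailov and M. V. Solodov, "Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it," *TOP*, vol. 23, 2015.

[10] A. Wächter and L. T. Biegler, "Failure of global convergence for a class of interior point methods for nonlinear programming," *Math. Program.*, vol. 88, 2000.

[11] Y. Chitour, Z. Ji, and E. Trélat, "Hadamard-Lévy theorems for maps taking values in a finite dimensional space," arXiv:2510.11206, 2025.

[12] P. Gassiat and F. Suciu, "A gradient flow on control space with rough initial condition," arXiv:2407.11817, 2024.

[13] R. L. Bryant and L. Hsu, "Rigidity of integral curves of rank 2 distributions," *Invent. Math.*, vol. 114, 1993.

[14] R. Montgomery, "Abnormal minimizers," *SIAM J. Control Optim.*, vol. 32, 1994.
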